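# A SHORT ANALYSIS OF THE SINGLE-SWAP ALGORITHM FOR SPHERICAL $k$-MEANS WITH PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical $k$-means problem with penalties asks for $k$ centers on the unit sphere, where every node either connects to a center or pays a penalty. Wu, Lv, Wang and Xu state a ratio of $4(11+\sqrt7)+\epsilon$ for single-swap local search on this problem. We give a short, self-contained proof that the same local search achieves $28+\epsilon$. The proof consists of one geometric inequality, used twice, and one counting inequality. It builds no pairing of local and optimal centers, and its swap argument has no separate cases for penalized nodes.

## 1. Introduction

Clustering divides a data set into groups of similar items. Its best-known model is the $k$-means problem, in which $k$ centers are placed in $\mathbb R^d$ so as to minimize the sum of squared distances from the given nodes to their nearest centers.

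Local search gives constant ratios for problems of this kind. Arya et al. [1] prove this for $k$-median, and Gupta and Tangwongsan [4] simplify their argument. Kanungo et al. [6] obtain $9+\epsilon$ for $k$-means with multi-swaps. Beretta et al. [2] obtain $14+4\sqrt{10}+\epsilon$ with single swaps that open only input nodes.

In the penalty version, a node may stay unclustered at a given price. Zhang et al. [11] prove the ratios $81+\epsilon$ for single swaps and $25+\epsilon$ for multi-swaps. Wang et al. [8] lower the second ratio to $9+\epsilon$.

In the spherical version, nodes and centers are unit vectors. Zhang et al. [10] analyze local search in this setting, and Wu et al. [9] add penalties. The main theorem of the latter paper [9, Theorem 4.3] states the ratio $4(11+\sqrt7)+\epsilon\approx54.58+\epsilon$. Its abstract has $4(11+4\sqrt7)+\epsilon\approx 86.33+\epsilon$, which is the value that the closing quadratic inequality of its proof yields. Tian et al. [7] later report $16+8\sqrt3\approx29.86$ for single swaps and a smaller ratio for multi-swaps. (We quote [7] from memory and have not been able to compare with its proof.)

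In this note we prove the ratio $28+\epsilon$ for the algorithm of [9], which implies the theorem of [9] with either constant. The proof is organized around one quantity, the cost $\Phi(T)$ of serving each optimal cluster from a single point of a set $T$. This removes three parts of the analyses in [8, 9].

- **The pairing.** Those proofs, like the ones in [1, 2, 4, 6], first construct a system of test swaps between local and optimal centers. We write one inequality for each local center, with a correction term that cancels in the sum.
- **The second geometric estimate.** Replacing an optimal center by a candidate center and rerouting the nodes of a closed center are bounded separately there. Here they are two instances of one bound on $\Phi(T)$. The bound is linear in the costs, so there is no quadratic inequality to solve.
- **The penalty cases.** The two penalized sets are carried through every swap there, in six cases in [9]. Here penalties are handled in one sentence of Lemma 4.1, and the swap argument never refers to them.

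Several ingredients come from earlier work. The centroid argument in Lemma 4.1 is due to Kanungo et al. [6]. Taking the centroid after discarding penalized nodes is the "adapted cluster" idea of Wang et al. [8, Lemma 3.1], the closest predecessor of our proof. The rerouting rule in Lemma 4.2 follows [4, 6]. The distinction between centers responsible for zero, one or several optimal clusters goes back to [1]. Our correction term acts as a price per center, as in Lagrangian relaxation [5]. Buhai et al. [3, Theorem 1.4] prove an inequality of the same type as Lemma 4.2 for multi-swap $k$-median and more general assignments, by constructing a distribution over swaps. Our contribution is the shorter route through these ideas.

Section 2 defines the problem and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 closes with two remarks.

## 2. Preliminary

An instance of the spherical $k$-means problem with penalties (Sph-$k$-MP) consists of a set $\mathcal N$ of $n$ nodes on $\mathcal S^d=\{x\in\mathbb R^d:\|x\|=1\}$, penalties $p_j\ge0$ for $j\in\mathcal N$, and an integer $k\geq 1$. We assume $k<n$, since otherwise opening all nodes costs nothing.

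The connection cost of $a,b\in\mathcal S^d$ is $1-a^Tb$, which equals
$$d(a,b):=\tfrac12\|a-b\|^2 .$$
We use this formula to define $d$ on all of $\mathbb R^d$. For a finite nonempty $T\subseteq\mathbb R^d$, put
$$d(a,T)=\min_{t\in T}d(a,t),\qquad c_j(T)=\min\{p_j,\,d(j,T)\},\qquad \mathrm{Cost}(T)=\sum_{j\in\mathcal N}c_j(T).$$
We write $c_j(t)$ for $c_j(\{t\})$, so that $c_j(T)=\min_{t\in T}c_j(t)$. Once the centers are fixed, each node takes the cheaper of its penalty and its connection cost. Hence Sph-$k$-MP asks for a set of at most $k$ points of $\mathcal S^d$ with minimum $\mathrm{Cost}$.

We need two elementary facts. First, for $a,b\in\mathbb R^d$ and $\alpha>0$,
$$d(a,T)\le(1+\alpha)\,d(b,T)+(1+1/\alpha)\,d(b,a). \tag{1}$$
Indeed, take $t\in T$ nearest to $b$, put $u=b-t$ and $v=a-b$, and expand $\|u+v\|^2$ using $2u^Tv\le\alpha\|u\|^2+\|v\|^2/\alpha$.

Second, if $\mu$ is the mean of a nonempty set $D\subseteq\mathcal N$, then for every $y\in\mathbb R^d$,
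$$\sum_{j\in D}d(j,y)=\sum_{j\in D}\bigl(d(j,\mu)+d(\mu,y)\bigr), \tag{2}$$
because the cross terms $(j-\mu)^T(\mu-y)$ sum to zero. We never open $\mu$ as a center, so it need not lie on the sphere.

## 3. Single-swap algorithm

The algorithm keeps $k$ input nodes as centers and exchanges one at a time. It has a tolerance $\delta\in[0,1/4)$. For $\delta=0$ it is exactly Algorithm 1 of [9]. A positive $\delta$ gives the usual relative stopping rule [1], which makes the running time polynomial.

**Algorithm 1:**

**Step 0.** Let $S$ be any set of $k$ nodes of $\mathcal N$.

**Step 1.** Among the sets $(S\setminus\{s\})\cup\{x\}$ with $s\in S$ and $x\in\mathcal N\setminus S$, let $S'$ be a cheapest one.

**Step 2.** If $\mathrm{Cost}(S')\ge(1-\delta/k)\,\mathrm{Cost}(S)$, return $S$. If not, replace $S$ by $S'$ and repeat Step 1.

## 4. Analysis

We use the following notation.

- $O=\{o_1,\dots,o_k\}$ is an optimal solution, listed with repetitions if it has fewer than $k$ centers.
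- $\mathcal N_1,\dots,\mathcal N_k$ is the partition of all nodes, penalized or not, according to their nearest $o_i$. Ties are broken arbitrarily, and parts may be empty.
- For a finite nonempty $T\subseteq\mathbb R^d$,
$$\Phi(T)=\sum_{i=1}^k\ \min_{t\in T}\sum_{j\in\mathcal N_i}c_j(t).$$

The first lemma says that keeping the optimal clusters whole is never expensive. It contains all the geometry of the proof.

**Lemma 4.1.** *For every finite nonempty $T\subseteq\mathbb R^d$ and every $\alpha>0$,*
$$\Phi(T)\le(1+\alpha)\,\mathrm{Cost}(T)+(2+1/\alpha)\,\mathrm{Cost}(O).$$

**Proof.** It suffices to find, for each $i$, a point $t\in T$ with
$$\sum_{j\in\mathcal N_i}c_j(t)\le\sum_{j\in\mathcal N_i}\bigl((1+\alpha)\,c_j(T)+(2+1/\alpha)\,c_j(O)\bigr).$$
Whatever $t$ is, a node with $c_j(T)=p_j$ or $c_j(O)=p_j$ contributes at most $p_j$ on the left and at least $p_j$ on the right.

Let $D$ consist of the other nodes of $\mathcal N_i$. They satisfy $c_j(T)=d(j,T)$ and $c_j(O)=d(j,o_i)$. If $D$ is empty, any $t$ works. Otherwise, let $\mu$ be the mean of $D$ and choose $t\in T$ nearest to $\mu$. By $c_j(t)\le d(j,t)$, (2) and (1),
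$$\sum_{j\in D}c_j(t)\le\sum_{j\in D}\bigl(d(j,\mu)+d(\mu,T)\bigr)\le\sum_{j\in D}\bigl((1+\alpha)\,d(j,T)+(2+1/\alpha)\,d(j,\mu)\bigr).$$
Finally, $\sum_{j\in D}d(j,\mu)\le\sum_{j\in D}d(j,o_i)$ by (2). $\square$

The second lemma contains the only use of local optimality.

**Lemma 4.2.** *Let $S$ be a set of $k$ nodes and let $\eta\ge0$. If no swap in Step 1 lowers the cost of $S$ by more than $\eta$, then*
$$\mathrm{Cost}(S)-\Phi(\mathcal N)\le2\bigl(\Phi(S)-\mathrm{Cost}(S)+k\eta\bigr).$$

**Proof.** Let $x_i\in\mathcal N$ and $t_i\in S$ attain the $i$-th minimum in $\Phi(\mathcal N)$ and $\Phi(S)$, respectively. For $j\in\mathcal N_i$, fix a center $s_j\in S$ nearest to $j$ and put $r_j=c_j(t_i)-c_j(S)\ge0$. Define the gain of cluster $i$ and the loss of center $s\in S$ by
$$G_i=\sum_{j\in\mathcal N_i}\bigl(c_j(S)-c_j(x_i)\bigr),\qquad L_s=\eta+\sum_{j:\,s_j=s}r_j\ \ge0 .$$
In these terms, the lemma asserts that $\sum_iG_i\le2\sum_sL_s$.

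We first show that
$$G_i\le L_s\qquad\text{whenever } t_\ell\ne s\text{ for all }\ell\ne i. \tag{3}$$
In the solution $S'=(S\setminus\{s\})\cup\{x_i\}$, serve $\mathcal N_i$ from $x_i$. Serve a node $j\in\mathcal N_\ell$ with $\ell\neq i$ from $t_\ell$ if $s_j=s$, and from $s_j$ otherwise. All these centers belong to $S'$, and all $r_j$ are nonnegative, so
$$-\eta\le\mathrm{Cost}(S')-\mathrm{Cost}(S)\le-G_i+\sum_{j:\,s_j=s}r_j .$$
The left inequality is the hypothesis if $x_i\notin S$, and follows from $S'\subseteq S$ if $x_i\in S$. This proves (3).

Now put $\lambda=\max\{0,G_1,\dots,G_k\}$ and $m_s=|\{i:t_i=s\}|$. Every $s\in S$ satisfies
$$\sum_{i:\,t_i=s}G_i\le2L_s+2(m_s-1)\lambda. \tag{4}$$
If $m_s=0$, then (3) applies to every $i$, so $\lambda\le L_s$ and the right side is nonnegative. If $m_s=1$, then (3) bounds the single term on the left by $L_s$. If $m_s\ge2$, the left side is at most $m_s\lambda\le2(m_s-1)\lambda$.

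Sum (4) over $s\in S$. Since $\sum_s m_s=k=|S|$, the terms in $\lambda$ cancel, leaving $\sum_iG_i\le2\sum_sL_s$. $\square$

Combining the two lemmas gives the ratio.

**Theorem 4.3.** *Let $\epsilon>0$ and $\delta=\epsilon/(112+4\epsilon)$. Then Algorithm 1 is a polynomial-time $(28+\epsilon)$-approximation algorithm for Sph-$k$-MP, and in particular a $(4(11+\sqrt7)+\epsilon)$-approximation algorithm. With $\delta=0$, its output costs at most $28\,\mathrm{Cost}(O)$.*

**Proof.** Let $S$ be the output. Apply Lemma 4.1 to $T=\mathcal N$, where $\mathrm{Cost}(\mathcal N)=0$, and let $\alpha\to\infty$. Apply it again to $T=S$ with $\alpha=1/4$. This gives
$$\Phi(\mathcal N)\le2\,\mathrm{Cost}(O),\qquad\Phi(S)-\mathrm{Cost}(S)\le\tfrac14\,\mathrm{Cost}(S)+6\,\mathrm{Cost}(O).$$
By the stopping rule, Lemma 4.2 applies with $\eta=\delta\,\mathrm{Cost}(S)/k$. Therefore
$$\mathrm{Cost}(S)\le14\,\mathrm{Cost}(O)+\bigl(\tfrac12+2\delta\bigr)\mathrm{Cost}(S),$$
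that is,
$$\mathrm{Cost}(S)\le\frac{28}{1-4\delta}\,\mathrm{Cost}(O).$$
The factor is $28$ for $\delta=0$, and $28+\epsilon$ for $\delta=\epsilon/(112+4\epsilon)$.

It remains to bound the running time for $\delta>0$. The algorithm stops if it reaches cost $0$. Every positive cost that it reaches lies in $[v,nv]$, where $v>0$ is the largest of its $n$ terms. This $v$ is one of the at most $n^2$ numbers $c_j(x)$ with $j,x\in\mathcal N$. Each update multiplies the cost by less than $1-\delta/k\le e^{-\delta/k}$, so each such interval contains at most $1+(k/\delta)\ln n$ of the successive costs. Hence there are $O(n^2k\delta^{-1}\log n)$ iterations, each of which evaluates at most $kn$ swaps. $\square$

## 5. Conclusions

We have derived the ratio $28+\epsilon$ for single-swap local search on Sph-$k$-MP from two inequalities for the function $\Phi$.

The value $\alpha=1/4$ was chosen for easy arithmetic. For any $\alpha\in(0,1/2)$, the same computation gives the factor $(6+2/\alpha)/(1-2\alpha)$ at an exact local optimum. At $\alpha=1/(2+\sqrt{10})$ this equals $14+4\sqrt{10}<26.65$, the constant obtained in [2] without penalties.

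The sphere was used only to write the connection cost as $\frac12\|a-b\|^2$. The proof therefore applies unchanged to $k$-means with penalties in $\mathbb R^d$, with centers chosen among the input nodes and compared against the unrestricted optimum.
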